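# Bounding the Estimation Error of Truncated Score Matching by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score Matching (SM) with a weight that vanishes on the boundary can fit a truncated density without computing its normalizing constant. Liu, Kanamori and Williams (2022) proved a finite sample bound showing how the weight affects the estimation error. Their proof relies on bracketing numbers, a chaining inequality and a decomposition of the parameter space into shells. We give a short, self-contained proof that uses none of these tools. A radial change of variables makes the population objective grow quadratically. Each observation is then exchanged for a Gaussian linear function, and completing a square finishes the argument. The outcome is a mean square bound with explicit constants, which implies the original bound and improves its dependence on the failure probability.

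## 1. Introduction

Data are often recorded only inside a window, such as an administrative region or the acceptance region of an outlier detector. A density restricted to such a window rarely has a computable normalizing constant. Score Matching (Hyvärinen, 2005) avoids this constant, and its weighted versions (Hyvärinen, 2007; Yu et al., 2019) allow the domain to have a boundary. Liu, Kanamori and Williams (2022), abbreviated below as LKW, take the distance to the boundary as the weight. Their main statistical result, Theorem 4, bounds the estimation error for a general weight, and their comparison of weights rests on it.

The difficulty is that the objective is only assumed to be Lipschitz in the parameter, so neither convexity nor a Taylor expansion is available. LKW use three results from van der Vaart (2000). The first is a rate theorem proved by summing over dyadic shells (Theorem 5.52). The second is a bracketing maximal inequality proved by chaining, truncation and Bernstein's inequality (Corollary 19.35). The third is an estimate of bracketing numbers.

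Related analyses of non-convex estimators also need substantial tools or further hypotheses. Schötz (2019) uses shells and generic chaining. Escande (2023) uses stability, but requires the empirical objective to satisfy a growth condition as well. The preprint arXiv:2612.12755 builds on this line of work under local growth. For uniform deviation bounds, chaining can be replaced by symmetrization and the vector contraction inequality of Maurer (2016); see, for example, Davis and Drusvyatskiy (2018, Appendix A). Inserting this into the shell argument is the shortest route to the LKW bound that we know how to assemble from existing results.

In this paper, we also dispense with the shells and the separate symmetrization step. The proof consists of two elementary lemmas and the inequality $2\langle S,u\rangle-\|u\|^2\le\|S\|^2$, and it quotes no result from empirical process theory. In the usual case of quadratic growth, only one of the lemmas is needed.

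Several ingredients are borrowed. Replacing summands one at a time by linear functions is the method of Meir and Zhang (2003) and Maurer (2016), and our Lemma 2 is a variant of Maurer's inequality. We apply the method directly to the observations by exchanging a sample point with an independent copy, as in stability arguments (Bousquet and Elisseeff, 2002). Localizing by a negative quadratic term is the offset idea of Liang et al. (2015). Normalizing a loss by its size is familiar from ratio-type empirical processes (Giné and Koltchinskii, 2006), which are themselves analysed with shells. Our contribution is the way these ideas are combined, together with Lemma 1: rescaling the loss and the parameter *by the same factor* preserves the Lipschitz property and reduces every growth exponent to 2.

## 2. Problem Formulation

Let $x_1,\dots,x_n$ be independent samples from a distribution $Q$ with density $q$ on $V\subset\mathbb R^d$. Let $\{p_\theta:\theta\in\Theta\}$ be a family of densities on $V$, known up to normalization. The set $\Theta\subset\mathbb R^r$ is arbitrary, and $q$ need not belong to the family.

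**The task** is to bound the distance between the minimizers of the empirical and population SM objectives, with explicit dependence on the weight function, on $r$ and on $n$.

**Notation:** We write $\ell_\theta=\log p_\theta$, and $\partial_k$ for the derivative in the $k$-th coordinate of $x$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The symbol $\mathbb E_q$ integrates a function of $x$ against $q$, while $\mathbb E$ averages over all random variables present.

## 3. Generalized Score Matching and Its Tractable Objective

For a weight $g=(g_1,\dots,g_d)$, put $A_k=(\partial_k\ell_\theta)^2+2\partial_k^2\ell_\theta$ and $B_k=2\partial_k\ell_\theta$, and define
$$
m_\theta(x)=\sum_{k=1}^d\big\{A_k(x;\theta)g_k(x)+B_k(x;\theta)\partial_kg_k(x)\big\},
$$
$$
M(\theta)=\mathbb E_q[m_\theta],\qquad \hat M(\theta)=\frac1n\sum_{i=1}^n m_\theta(x_i).
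$$
As usual, $M$ is taken to be finite, $\theta^*$ minimizes $M$ over $\Theta$, and $\hat\theta$ is a measurable minimizer of $\hat M$. The only property of $\hat\theta$ used in Theorem 1 below is $\hat M(\hat\theta)\le\hat M(\theta^*)$.

Truncated SM takes every $g_k$ equal to $g_0$, the distance to $\partial V$ in some norm. The following identity, Theorem 2 of LKW, shows that $M$ is then the weighted Fisher divergence up to an additive constant.

**Proposition 1.** *Let $V$ be bounded and open, and let $q$ and $\partial_k\ell_\theta$ belong to the Sobolev space $H^1(V)$. Then*
$$
\mathbb E_q[g_0\,\partial_k\ell_\theta\,\partial_k\log q]=-\mathbb E_q[\partial_k(g_0\,\partial_k\ell_\theta)].
$$

Appendix A proves this by a standard cutoff argument, which needs no regularity of $\partial V$ and no boundary condition. The proposition explains the meaning of $M$ and is not used in the error bound.

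## 4. Finite Sample Statistical Guarantee

### 4.1 Assumptions

We work under the three assumptions of LKW.

**Assumption 1.** *There are $\alpha>1$, $C_g>0$ and $t_0\in(0,\infty]$ such that*
$$
\inf_{\theta\in\Theta:\ \|\theta-\theta^*\|\ge t}M(\theta)-M(\theta^*)\ge C_g t^\alpha\qquad\text{for all }0<t<t_0 .
$$

LKW require this for small $t$, and $t_0$ only gives a name to the range. They also let $C_g$ scale linearly with $g$, which we do not need. Put $\Theta_0=\{\theta\in\Theta:\|\theta-\theta^*\|<t_0\}$. Taking $t=\|\theta-\theta^*\|$ gives
$$
M(\theta)-M(\theta^*)\ge C_g\|\theta-\theta^*\|^\alpha\qquad(\theta\in\Theta_0).\tag{1}
$$

**Assumption 2.** *$\hat\theta\to\theta^*$ in probability as $n\to\infty$.*

**Assumption 3.** *For each $k$ and $x$, the maps $\theta\mapsto A_k(x;\theta)$ and $\theta\mapsto B_k(x;\theta)$ are Lipschitz on $\Theta$, with constants $\dot A_k(x)$ and $\dot B_k(x)$.*

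Under Assumption 3, $\theta\mapsto m_\theta(x)$ is Lipschitz with constant $L(x)$, where $L=\sum_k\{\dot A_k|g_k|+\dot B_k|\partial_kg_k|\}$. The triangle and Cauchy–Schwarz inequalities give
$$
\sigma:=\big(\mathbb E_q[L^2]\big)^{1/2}\le\Gamma:=\sum_{k=1}^d\Big\{\big(\mathbb E_q[\dot A_k^4]\,\mathbb E_q[g_k^4]\big)^{1/4}+\big(\mathbb E_q[\dot B_k^4]\,\mathbb E_q[(\partial_kg_k)^4]\big)^{1/4}\Big\}.\tag{2}
$$
Here $\Gamma$ is the quantity $\Gamma(g;A,B)$ of LKW.

### 4.2 Rescaling and Replacement

Define
$$
\varphi(\theta)=\|\theta\|^{\alpha-2}\theta,\qquad\varphi(0)=0,\qquad\kappa_\alpha=1+\frac{2|\alpha-2|}{\alpha-1}.
$$
The map $\varphi$ preserves directions and satisfies $\|\varphi(\theta)\|=\|\theta\|^{\alpha-1}$, so it is a bijection of $\mathbb R^r$.

**Lemma 1 (Rescaling).** *Let $f$ be $\lambda$-Lipschitz on a subset of $\mathbb R^r$ containing $0$, with $f(0)=0$. Put $\tilde f(\theta)=\|\theta\|^{\alpha-2}f(\theta)$ and $\tilde f(0)=0$. Then*
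$$
|\tilde f(\theta)-\tilde f(\theta')|\le\kappa_\alpha\lambda\,\|\varphi(\theta)-\varphi(\theta')\| .
$$

For $\alpha=2$ there is nothing to prove. The general case is a short use of the triangle inequality, given in Appendix B.

**Lemma 2 (Replacement).** *Let $U\subset\mathbb R^r$ be nonempty and let $F:U\to\mathbb R$ be continuous. Let $h_u$ $(u\in U)$ and $\Lambda\ge0$ be $Q$-integrable functions with $|h_u(x)-h_{u'}(x)|\le\Lambda(x)\|u-u'\|$. Let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussian vectors in $\mathbb R^r$, independent of the sample. Then*
$$
\mathbb E\sup_{u\in U}\Big\{F(u)+\sum_{i=1}^n\big(\mathbb E_q[h_u]-h_u(x_i)\big)\Big\}\le\mathbb E\sup_{u\in U}\Big\{F(u)+\sqrt{2\pi}\sum_{i=1}^n\Lambda(x_i)\langle\gamma_i,u\rangle\Big\}.
$$

The proof is in Appendix C. About the Gaussian law, it uses only symmetry and the value of the first absolute moment.

### 4.3 Non-Asymptotic Error Bound

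**Theorem 1.** *Suppose that Assumptions 1 and 3 hold and that $\sigma<\infty$. Then, for every $n\ge1$,*
$$
\mathbb E\Big[\|\hat\theta-\theta^*\|^{2(\alpha-1)}\,\mathbf 1\{\hat\theta\in\Theta_0\}\Big]\le2\pi\kappa_\alpha^2\,\frac{\sigma^2}{C_g^2}\cdot\frac rn .
$$

**Proof.** Translate so that $\theta^*=0$, and let $U=\varphi(\Theta_0)$. For $u=\varphi(\theta)\in U$, put
$$
h_u=\|\theta\|^{\alpha-2}(m_\theta-m_0)/C_g,\qquad h_0=0 .
$$
By Lemma 1, $u\mapsto h_u(x)$ is Lipschitz with constant $\kappa_\alpha L(x)/C_g$. By (1), $\mathbb E_q[h_u]\ge\|\theta\|^{2\alpha-2}=\|u\|^2$.

Let $\hat u=\varphi(\hat\theta)$. If $\hat\theta\in\Theta_0$, then $\hat M(\hat\theta)\le\hat M(0)$ gives $\sum_ih_{\hat u}(x_i)\le0$. Hence
$$
\|\hat u\|^2\,\mathbf 1\{\hat\theta\in\Theta_0\}\le\sup_{u\in U}\Big\{\frac2n\sum_{i=1}^n\big(\mathbb E_q[h_u]-h_u(x_i)\big)-\|u\|^2\Big\},
$$
as one sees by taking $u=\hat u$ when $\hat\theta\in\Theta_0$, and $u=0$ otherwise.

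Apply Lemma 2 to the functions $2h_u/n$, with $F(u)=-\|u\|^2$. The expectation of the right-hand side is at most
$$
\mathbb E\sup_{u\in U}\big\{2\langle S,u\rangle-\|u\|^2\big\}\le\mathbb E\|S\|^2,\qquad\text{where } S=\frac{\sqrt{2\pi}\,\kappa_\alpha}{nC_g}\sum_{i=1}^nL(x_i)\gamma_i .
$$
The summands of $S$ are independent and centered, so $\mathbb E\|S\|^2=2\pi\kappa_\alpha^2\sigma^2r/(nC_g^2)$. ∎

Markov's inequality now gives the theorem of LKW, with their unspecified universal constant equal to 2.

**Corollary 1 (Theorem 4 of LKW).** *Suppose that Assumptions 1 and 3 hold and that the fourth moments in (2) are finite. Let $K_\alpha=2^{2\alpha}/(2^{\alpha-1}-1)$. For every $n\ge1$ and $\delta\in(0,1)$,*
$$
P\left[\|\hat\theta-\theta^*\|\le\Big(2K_\alpha\,\frac{\Gamma}{\delta C_g}\sqrt{\frac rn}\Big)^{1/(\alpha-1)}\right]\ge1-\frac{\delta^2}2-P\big[\|\hat\theta-\theta^*\|\ge t_0\big].\tag{3}
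$$
*If $t_0=\infty$, the right-hand side is at least $1-\delta$ for every $n$. If $t_0<\infty$ and Assumption 2 holds, it is at least $1-\delta$ for all sufficiently large $n$.*

**Proof.** We first check that $\kappa_\alpha\le K_\alpha/2$. With $y=2^{\alpha-1}$, we have $K_\alpha=4y^2/(y-1)\ge16$. This settles $\alpha\ge2$, where $\kappa_\alpha<3$. For $\alpha<2$, convexity gives $y-1\le\alpha-1$, so $K_\alpha\ge4/(\alpha-1)$, while $\kappa_\alpha=(3-\alpha)/(\alpha-1)\le2/(\alpha-1)$.

By Theorem 1, (2) and Markov's inequality, the probability that $\hat\theta$ lies in $\Theta_0$ and violates the bound in (3) is at most
$$
\frac{2\pi\kappa_\alpha^2\delta^2}{4K_\alpha^2}\le\frac{\pi\delta^2}{8}\le\frac{\delta^2}2 .
$$
(If $\Gamma=0$, Theorem 1 shows that this probability is zero.) This proves (3). Its last term vanishes if $t_0=\infty$, and is eventually at most $\delta/2$ under Assumption 2. ∎

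The further upper restriction on $\delta$ in LKW is not needed. The term $\delta^2$ in (3) also shows that the factor $1/\delta$ in their radius can be replaced by $1/\sqrt\delta$.

**Example 1.** Let $p_\theta(x)\propto\exp\langle\theta,T(x)\rangle$ with $\Theta$ bounded and convex, and suppose that $\sigma<\infty$. Then $M$ is quadratic, with quadratic part $\theta^\top H\theta$, where $H=\sum_k\mathbb E_q[g_k\,\partial_kT\,\partial_kT^\top]$. Suppose that the smallest eigenvalue $\lambda_{\min}$ of $H$ is positive. First-order optimality of $\theta^*$ gives Assumption 1 with $\alpha=2$, $C_g=\lambda_{\min}$ and $t_0=\infty$. Hence, for every $n$,
$$
\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{2\pi\sigma^2r}{\lambda_{\min}^2\,n}.
$$

### 4.4 Case Study: Separation at Small Radii Only

LKW do not display a condition on $n$. For $t_0<\infty$, one is implicit in their use of van der Vaart's Theorem 5.52, whose proof uses consistency to discard the event that $\hat\theta$ is far from $\theta^*$. The next example shows that no proof can remove this condition.

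**Example 2.** Let $V=(-1,1)$, let $q$ be uniform, and let $g(x)=1-|x|$. Take $p_\theta(x)\propto\exp(x\tanh\theta)$ on $\Theta=[0,R]$, where $R\ge1$. Writing $a=\tanh\theta$, we have
$$
m_\theta(x)=a^2(1-|x|)-2a\operatorname{sign}(x),\qquad M(\theta)=a^2/2,\qquad\theta^*=0 .
$$

- Assumption 1 holds with $\alpha=2$, $C_g=1/4$ and $t_0=1$, because $\tanh t\ge t/\sqrt2$ on $[0,1]$.
- Assumption 2 holds by the law of large numbers, because $\tanh\hat\theta$ is the projection of $\sum_i\operatorname{sign}(x_i)\big/\sum_i(1-|x_i|)$ onto $[0,\tanh R]$.
- Assumption 3 holds with $\dot A=\dot B=2$, so $\Gamma$ is finite and does not depend on $R$.

With probability $2^{-n}$ all samples are positive. In that case $\hat M$ is strictly decreasing, so $\hat\theta=R$. Now fix $n$, any $\delta<2^{-n}$, and any universal constant in place of the 2 in (3). The radius in (3) does not depend on $R$. For large $R$, it is therefore exceeded with probability greater than $\delta$.

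**Remark 1.** If $\Theta$ lies within a finite distance $D\ge t_0$ of $\theta^*$, then Assumption 1 holds for all $t>0$ with $C_g$ replaced by $C_g(t_0/D)^\alpha$. With that constant, Corollary 1 gives probability at least $1-\delta$ for every $n$, without Assumption 2.

## 5. Conclusions and Future Works

We have derived the finite sample guarantee for generalized SM from a rescaling, a replacement argument and the completion of a square. The weight enters only through $\sigma/C_g\le\Gamma/C_g$, so the criterion that LKW use to compare weights is unchanged. The proof applies to any M-estimator that satisfies (1) and whose loss has a square-integrable Lipschitz constant. Two questions remain.

- The ratio $\sigma/C_g$ involves only second moments. Is it easier to minimize over weights than $\Gamma/C_g$?
- When $L$ is bounded, does an equally short replacement argument give exponential tails?

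## Appendix A. Proof of Proposition 1

Put $\psi=\partial_k\ell_\theta$ and $w=q\psi$. As a product of two $H^1$ functions, $w$ is integrable and has the integrable weak derivative $\partial_kw=\psi\,\partial_kq+q\,\partial_k\psi$.

For $\varepsilon>0$, the function $(g_0-\varepsilon)_+$ is Lipschitz with compact support in $V$. Its weak derivative is the bounded function $\mathbf 1\{g_0>\varepsilon\}\partial_kg_0$ (Evans and Gariepy, 1992, Section 4.2). By mollification it may serve as a test function, so
$$
\int_V(g_0-\varepsilon)_+\,\partial_kw\,dx=-\int_V\mathbf 1\{g_0>\varepsilon\}\,w\,\partial_kg_0\,dx .
$$
Let $\varepsilon\to0$. Since $g_0$ is positive and bounded on $V$, dominated convergence gives
$$
\int_Vg_0\,\psi\,\partial_kq\,dx=-\int_Vq\,(g_0\,\partial_k\psi+\psi\,\partial_kg_0)\,dx .
$$
This is the claim, because $\partial_kq=q\,\partial_k\log q$ where $q>0$, and $\partial_kq=0$ almost everywhere on $\{q=0\}$. ∎

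## Appendix B. Proof of Lemma 1

By symmetry, assume that $s=\|\theta\|\le t=\|\theta'\|$. If $s=0$, then $|\tilde f(\theta')|\le\lambda t^{\alpha-1}=\lambda\|\varphi(\theta')\|$, which suffices. Otherwise, put
$$
v=(s^{\alpha-2}-t^{\alpha-2})\,\theta,\qquad w=t^{\alpha-2}(\theta-\theta'),\qquad\text{so that}\quad v+w=\varphi(\theta)-\varphi(\theta').
$$
Splitting the difference of $\tilde f$ in the same way gives
$$
\begin{aligned}
|\tilde f(\theta)-\tilde f(\theta')|&=\big|(s^{\alpha-2}-t^{\alpha-2})f(\theta)+t^{\alpha-2}\big(f(\theta)-f(\theta')\big)\big|\\
&\le\lambda\big(\|v\|+\|w\|\big)\le\lambda\big(2\|v\|+\|v+w\|\big).
\end{aligned}
$$
Moreover,
$$
\|v\|=|\alpha-2|\int_s^ts\,z^{\alpha-3}\,dz\le|\alpha-2|\int_s^tz^{\alpha-2}\,dz=\frac{|\alpha-2|}{\alpha-1}\big(\|\varphi(\theta')\|-\|\varphi(\theta)\|\big)\le\frac{|\alpha-2|}{\alpha-1}\|v+w\| .
$$
The last two displays prove the lemma. ∎

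## Appendix C. Proof of Lemma 2

Both expressions in braces are continuous in $u$ and integrable for each fixed $u$. By monotone convergence along finite sets increasing to a countable dense subset of $U$, we may assume that $U$ is finite.

It then suffices to treat $n=1$ with arbitrary $F$. For general $n$, we replace the summands one at a time. At step $i$, we condition on $(x_j,\gamma_j)_{j\ne i}$ and absorb the other summands into $F$.

Write $x=x_1$, $\gamma=\gamma_1$ and $\bar h(u)=\mathbb E_q[h_u]$. Let $\tau=\tau(x)$ maximize $F(u)+\bar h(u)-h_u(x)$, with ties broken by a fixed ordering of $U$. Let $\tau'$ be a copy of $\tau$ independent of $(x,\gamma)$. Then $\mathbb EF(\tau)=\mathbb EF(\tau')$ and $\mathbb E\bar h(\tau)=\mathbb E\bar h(\tau')=\mathbb Eh_{\tau'}(x)$. The left-hand side of the lemma therefore equals
$$
\mathbb E\Big[\frac{F(\tau)+F(\tau')}2+h_{\tau'}(x)-h_\tau(x)\Big]\le\mathbb E\Big[\frac{F(\tau)+F(\tau')}2+\Lambda(x)\|\tau-\tau'\|\Big].\tag{C.1}
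$$

Now let $\zeta=\tau$ if $\langle\gamma,\tau-\tau'\rangle\ge0$, and $\zeta=\tau'$ otherwise. Conditionally on $(x,\tau')$, the symmetry of $\gamma$ shows that $F(\zeta)$ has mean $(F(\tau)+F(\tau'))/2$. Under the same conditioning,
$$
\langle\gamma,\zeta\rangle=\tfrac12\langle\gamma,\tau+\tau'\rangle+\tfrac12|\langle\gamma,\tau-\tau'\rangle|
$$
has mean $\|\tau-\tau'\|/\sqrt{2\pi}$. So the right-hand side of (C.1) equals $\mathbb E\big[F(\zeta)+\sqrt{2\pi}\,\Lambda(x)\langle\gamma,\zeta\rangle\big]$. Since $\zeta\in U$, this is at most the right-hand side of the lemma. ∎
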